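# Subtraction-Free Walk-Sum Algorithms on Grids: A Threshold Between Three and Four Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation sums only some of the self-return walks that make up a variance. We determine what it costs to gather more of them on $d$-dimensional grids with partial correlations at most $1/(2d)$ in magnitude. We allow every iteration built from sums, products and non-negative constants that never overcounts a term of the walk expansion. Cost is the number of operations per node in one sweep, and error is the worst case over these models, averaged over nodes. In three dimensions, error $\varepsilon$ is attainable at a cost polylogarithmic in $1/\varepsilon$. On large grids of dimension five or more, the optimal cost is $\Theta(1/\varepsilon)$. The same holds in four dimensions up to one logarithmic factor. For every $d\ge2$, gathering all self-return walks up to a length $\ell$, at most the side of the grid, has optimal cost $\Theta(\ell^{d-1})$. The lower bounds permit non-local operations and infinitely many sweeps.

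**Keywords:** Gaussian graphical models, walk-sum analysis, variance estimation, monotone lower bounds

## 1. Introduction

We consider the computation of all marginal variances of a Gauss-Markov random field on a grid. Such fields are common models for images, volumes, and volumes that evolve in time. Exact elimination becomes expensive as the grid grows. Loopy belief propagation (LBP) needs only a constant number of operations per node in each sweep, but its variances are inexact.

Malioutov, Johnson, and Willsky (2006) explained this error. In a walk-summable model a variance is a sum over all self-return walks, and LBP collects just the backtracking ones. The first direction they proposed for further work was to design algorithms that collect more walks. Feedback message passing (Liu et al., 2012) is one such algorithm, and Johnson et al. (2009) gave related corrections for the determinant. We ask how far this program can go.

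We formalize the question through *walk-sum schemes*. These are arbitrary subtraction-free iterations whose outputs never overcount a term of the walk expansion. We study grids with $n=N^d$ nodes and partial correlations at most $1/(2d)$ in magnitude. The worst model in this class is a thin membrane with its boundary held at zero.

Our main result is that the answer changes abruptly with the dimension. For $d=3$, error $\varepsilon$ can be reached with $O(\log^7(1/\varepsilon))$ operations per node. For $d\ge5$, small $\varepsilon$ and $N\ge\varepsilon^{-1/(d-2)}$, every scheme needs $\Omega(1/\varepsilon)$ operations per node in each sweep, and this many suffice. For $d=4$ the same is true up to a factor $\log(1/\varepsilon)$. Thus in high dimensions, making a sweep $k$ times as expensive as one of LBP reduces the error by a factor of only about $k$. We also show that, for every $d\ge2$, exact variances cost $\Theta(n^{2-1/d})$ operations per sweep.

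The closest earlier lower bounds concern exact, finite computations. George (1973) and Hoffman et al. (1973) showed that every elimination order on a square grid costs $\Omega(n^{3/2})$. Chang and Erickson (2015) proved the same bound for reduction by electrical transformations. Jerrum and Snir (1982) bounded acyclic monotone circuits by limiting how many monomials one multiplication can serve. We use that counting strategy, together with a commutative form of the three-colouring argument of Muller and Schupp (1983). Our bounds cover feedback and approximation as well. To our knowledge, no such bounds were known for variance computation.

Our constructions use known recursions with new truncations. The three-dimensional scheme is an incomplete selected inversion, as studied by Etter (2020) for matrices with exponentially decaying inverses. We assume no such decay. Its multiscale ordering follows Schäfer et al. (2021), whose guarantee for orderings of points requires more smoothness than the thin membrane has. Methods that rely on cancellation, such as probing and sampling (Malioutov et al., 2008; Sidén et al., 2018), lie outside our lower bounds.

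Section 2 gives background. Section 3 defines schemes and develops the basic tools. Section 4 treats short walks and exact computation, and Section 5 establishes the threshold. Section 6 concludes. The longer proofs are collected in Appendix A.

## 2. Preliminaries

We recall the walk expansion (Section 2.1) and some random walk estimates (Section 2.2). Throughout, $|x|$ is the maximum norm and $0<\varepsilon\le1/2$. The positive constants $c,C$ may change from line to line. They depend only on $d$ unless we say otherwise.

### 2.1 Walk-Sums on Grids

Let $J=I-R$ be an information matrix with unit diagonal, and let $r_e=r_{ij}$ be the partial correlation on the edge $e=\{i,j\}$. The weight $\phi(w)$ of a walk is the product of the $r_e$ along it. The model is *walk-summable* if the matrix with entries $|r_{ij}|$ has spectral radius less than one. In that case the variances are the absolutely convergent sums

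$$P_{ii}=\sum_{w:i\to i}\phi(w) \tag{1}$$

(Malioutov et al., 2006, Propositions 1 and 5). We also regard $\phi(w)$ as a monomial, and (1) as a formal power series, in commuting variables $r_e$.

Our graph is the nearest-neighbour grid on $\{1,\dots,N\}^d$, and $n=N^d$. For $0<\sigma\le1$, let $\mathcal M_\sigma$ be the class of models with $|r_e|\le\sigma/(2d)$ on every edge. These are walk-summable, since the adjacency matrix of the grid has spectral radius less than $2d$.

The model $r_e\equiv\sigma/(2d)$ is the normalized thin membrane with zero boundary values. Its energy is $\alpha\sum x_i^2+\beta\sum(x_i-x_j)^2$, where $\sigma=2d\beta/(\alpha+2d\beta)$.

### 2.2 Random Walk Estimates

The *mass* of a set of walks in $\mathbb Z^d$ is its total weight when every edge has weight $1/(2d)$. Let $X$ be simple random walk, with transition probabilities $p_t(x,y)$. We use three standard facts. The first two can be found in Lawler and Limic (2010), and the third in Levin et al. (2009, Chapter 10).

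**(R1)** For all $t\ge0$, $p_t(x,y)\le C(1+t)^{-d/2}$. For even $t\ge2$, $p_t(x,x)\ge ct^{-d/2}$.

**(R2)** For $d\ge3$, $\sum_t p_t(x,y)\le C(1+|x-y|)^{2-d}$.

**(R3)** For $d\ge3$, all expected hitting times on the torus $(\mathbb Z/M\mathbb Z)^d$ are at most $CM^d$.

Let $\mathcal L_j=2^j\mathbb Z^d$. This sublattice contains at most $n2^{-jd}$ nodes of the grid.

**Lemma 1 (Avoiding a sublattice)** *Let $d\ge3$, $j\ge0$ and $a\ge1$. Let $\tau$ be the first positive time at which $X$ is in $\mathcal L_{j+1}$. From any starting point,*

$$\Pr\Big\{\max_{t\le\tau}|X_t-X_0|\ge a2^{jd/2}\Big\}\le Ce^{-ca}.$$

*Proof.* By (R3) and Markov's inequality, there is an integer $u\le C2^{jd}$ such that $\Pr\{\tau>u\}\le1/2$ from every starting point. Hence $\Pr\{\tau>\lceil a\rceil u\}\le2^{-a}$. By the maximal form of Azuma's inequality, the probability of moving the stated distance within $\lceil a\rceil u$ steps is at most $2d\exp\big(-a^22^{jd}/(2\lceil a\rceil u)\big)\le 2de^{-ca}$. □

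## 3. Walk-Sum Schemes

The walk-sum algebra of Malioutov et al. (2006) has three operations: disjoint union, concatenation and increasing limits. We now define a class of algorithms that contains everything built from finitely many rules of this kind.

### 3.1 Definition and Accuracy

Consider a finite list of *registers*, each with one update rule of the form

$$y\leftarrow \text{a non-negative constant},\qquad y\leftarrow r_e,\qquad y\leftarrow y'+y'',\qquad y\leftarrow y'y''.$$

Here $y'$ and $y''$ are arbitrary registers, so the dependencies may contain cycles. All registers start at zero, and each is updated infinitely often. Their values are then polynomials whose coefficients are non-negative and non-decreasing in time.

A *derivation* at $y$ is a finite tree obtained by expanding $y$ according to the rules. At a sum we keep one summand, at a product we keep both factors, and the leaves are edge variables or positive constants. The weight of a derivation is the product of its leaves. By induction on height, the limit of $y$ is the sum of the weights of all its derivations, whatever the schedule. This is the usual correspondence between polynomial systems and grammars (Chomsky and Schützenberger, 1963).

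Give each node $i$ its own output register, with limit $Q_i$. We call the system a *walk-sum scheme* if every coefficient of $Q_i$ is at most the corresponding coefficient of $P_{ii}$. Its *size* is the number of registers, which is the number of operations in one sweep. A scheme *omits* a walk $w$ if the monomial $\phi(w)$ occurs in no $Q_i$.

By dominated convergence, the outputs converge numerically on every walk-summable model. Since $P_{ii}-Q_i$ has non-negative coefficients,

$$\mathrm{err}_i\triangleq\sup_{r\in\mathcal M_\sigma}|P_{ii}(r)-Q_i(r)|=(P_{ii}-Q_i)\big|_{r_e\equiv\sigma/(2d)} .$$

In particular, each omitted self-return walk of length $l$ contributes $(\sigma/2d)^l$ to $\sum_i\mathrm{err}_i$. We define the optimal cost per node as

$$\kappa_d(N,\sigma,\varepsilon)\triangleq\min\Big\{\frac{\text{size}}{n}\;:\;\frac1n\sum_i\mathrm{err}_i\le\varepsilon\Big\}.$$

All our constructions in fact achieve $\mathrm{err}_i\le\varepsilon$ at every node. In describing them we write longer sums and products, which are to be split into binary rules.

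**Example 1.** The limiting LBP variances are the outputs of

$$\gamma_{i\setminus j}\leftarrow1+\gamma_{i\setminus j}\sum_{k\in\mathcal N(i)\setminus j}r_{ik}^2\gamma_{k\setminus i},\qquad Q_i\leftarrow1+Q_i\sum_{k\in\mathcal N(i)}r_{ik}^2\gamma_{k\setminus i},$$

where $\mathcal N(i)$ is the set of neighbours of $i$. This scheme has size $O(n)$. Matrix-valued walk-sums can be treated likewise, since $(I-A)^{-1}$ is generated by $Y\leftarrow I+AY$.

**Example 2.** Fix a total order $\prec$ on the nodes. Gaussian elimination followed by selected inversion (Erisman and Tinney, 1975) is the scheme

$$A_{uv}\leftarrow r_{uv}+\sum_{z\prec u,\;z\prec v}A_{uz}D_zA_{zv},\qquad D_z\leftarrow1+A_{zz}D_z, \tag{2}$$

$$Q_{uv}=Q_{vu}\leftarrow D_u\Big(\delta_{uv}+\sum_{z\succ u}A_{uz}Q_{zv}\Big)\quad(u\preceq v). \tag{3}$$

The outputs are the $Q_{ii}$, and $r_{uv}=0$ for non-edges. Derivations correspond one-to-one to walks, as follows.

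- $A_{uv}$ sums the walks of positive length from $u$ to $v$ whose interior nodes are lower than both ends. A walk with interior nodes is cut at its first and last visits to the highest of them.
- $D_z$ sums the self-return walks at $z$ that never go higher than $z$.
- $Q_{uv}$ sums all walks between $u$ and $v$, read from the lower end $u$. If a walk goes higher than $u$, it is cut at the first higher node $z$ and at the last preceding visit to $u$.

### 3.2 Decomposition at the Highest Node

Given an order, call the highest node of a walk its *peak*. The next construction is a recursive, localized form of the correction for one feedback node in Liu et al. (2012).

**Lemma 2 (Peak scheme)** *For each node $z$, let $B_z\subseteq\{v:v\preceq z\}$ contain $z$. There is a scheme of size $O(\sum_z|B_z|)$ in which $Q_i$ sums exactly those self-return walks at $i$ that stay in the set $B_z$ of their peak $z$.*

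*Proof.* Put $F_{zz}\leftarrow1$, and for $v\in B_z\setminus\{z\}$ put $F_{vz}\leftarrow\sum_{u\in\mathcal N(v)\cap B_z}r_{vu}F_{uz}$. Then $F_{vz}$ sums the walks in $B_z$ that start at $v$ and stop on first reaching $z$. Next put

$$D_z\leftarrow1+D_z\sum_{u\in\mathcal N(z)\cap B_z}r_{zu}F_{uz},\qquad Q_i\leftarrow\sum_{z:\,i\in B_z}F_{iz}^2D_z .$$

Here $D_z$ sums the self-return walks at $z$ within $B_z$. The claim follows by cutting a walk at its first and last visits to its peak and reversing the final piece. □

### 3.3 Footprints of Multiplications

A register of a general scheme need not represent walks between two fixed nodes. It still has a definite location in the graph. For a monomial $\mu$, let $\partial\mu$ be the set of nodes of odd degree in its multiset of edges. Then $\partial(\mu\nu)$ is the symmetric difference of $\partial\mu$ and $\partial\nu$. For a self-return walk $w$, $\partial\phi(w)$ is empty.

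**Lemma 3 (Boundary of a register)** *If $y$ occurs in a derivation of an output, then the monomials of all derivations at $y$ have the same boundary, denoted $\partial y$.*

*Proof.* Fix one occurrence of $y$, and let $\nu$ be the monomial formed by the leaves outside its subtree. Substituting any derivation at $y$, with monomial $\mu$, shows that $\nu\mu$ occurs in an output. It therefore occurs in some $P_{ii}$, so $\partial\mu=\partial\nu$. □

If such a register has the rule $y\leftarrow y'y''$, we call $\partial y'\cup\partial y''$ its *footprint*. A scheme of size $s$ has at most $s$ footprints.

A *triangle* is a self-return walk cut into three consecutive walks, its *sides*, with node sets $V_1,V_2,V_3$. It is *hollow* if $V_1\cap V_2\cap V_3=\emptyset$. The sides may otherwise meet themselves and each other freely. A set $Z$ *pins* the triangle if $Z\subseteq V_1\cup V_2\cup V_3$ and $Z$ meets each $V_k$.

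**Proposition 4 (Pinning)** *Every hollow triangle that a scheme does not omit is pinned by one of its footprints.*

*Proof.* Take indices modulo 3. For each node of the walk $w$, the set of sides containing it is $\{k\}$ or $\{k,k+1\}$ for a unique $k$. Give the node colour $k$. Then side $k$ uses only the colours $k-1$ and $k$. It starts in colour $k-1$ and ends in colour $k$.

Say that an edge has type $k$ if its ends have colours $k-1$ and $k$. For a monomial $\mu$ dividing $\phi(w)$, let $\chi(\mu)\in\mathbb F_2^3$ count its edges of each type modulo 2. Side $k$ takes an odd number of steps of type $k$ and none of the other two types. Hence $\chi(\phi(w))=(1,1,1)$.

Take a derivation of an output with monomial $\phi(w)$. Choose a minimal subtree whose $\chi$ has at least two non-zero entries. Its root cannot be a leaf or a sum. So it is a product $y'y''$, and the values of $\chi$ on the two factors are distinct unit vectors.

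Summing degrees over a colour class shows that the number of nodes of colour $k$ in $\partial\mu$ equals $\chi_k(\mu)+\chi_{k+1}(\mu)$ modulo 2. Thus, if $\chi(\mu)$ is the $k$th unit vector, $\partial\mu$ contains nodes of colours $k-1$ and $k$. It follows that $\partial y'\cup\partial y''$ contains all three colours, and so meets every side. It lies on $w$ because both factors divide $\phi(w)$. □

To prove a lower bound, it now suffices to find a family of triangles of which any one set pins only a small fraction.

## 4. Gathering All Short Walks

We first apply Proposition 4 to triangles with nearly straight sides.

**Lemma 5 (Straight triangles)** *Let $d\ge2$, and let $M$ be an integer with $8\le M\le N/4$. A scheme of size at most $cnM^{d-1}$ omits at least $\frac12n(8M)^{-d}$ self-return walks of length at most $12dM$.*

The proof is in Appendix A. It constructs a family of triangles in a cube of side $4M$, of which any set pins a fraction $O(M^{1-2d})$.

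**Proposition 6 (Cost of all walks up to a given length)** *Let $d\ge2$ and $1\le\ell\le\infty$. The least size of a scheme in which every $Q_i$ agrees with $P_{ii}$ in all terms of degree at most $\ell$ is*

$$\Theta\big(n\min\{\ell,N\}^{d-1}\big).$$

*In particular, the least size of an exact scheme is $\Theta(n^{2-1/d})$.*

*Proof.* For the lower bound, apply Lemma 5 with $M=\lfloor\min\{\ell,N\}/(12d)\rfloor$. If $M<8$, the $n$ output registers already give the bound.

For the upper bound we use a nested dissection order. Let $K\ge0$ be least with $2^K\ge\min\{\ell,N\}$. The *rank* of a node is the largest $j\le K$ such that $2^j$ divides one of its coordinates. At most $dn2^{-j}$ nodes have rank $j$. Order the nodes by increasing rank. For $z$ of rank $j$, put $B_z=\{v\preceq z:|v-z|\le2^{j+1}\}$.

If the peak $z$ of a walk has rank $j<K$, then no coordinate of the walk reaches a multiple of $2^{j+1}$, so the walk stays in $B_z$. If the rank is $K$ and the length is at most $\ell$, the walk has diameter at most $2^K$ and again stays in $B_z$. Lemma 2 gives size $O(\sum_{j\le K}n2^{-j}2^{jd})=O(n2^{K(d-1)})$. □

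For $d=2$, then, even one sweep of an exact scheme costs as much as all of nested dissection, up to a constant. Lemma 5 also settles the cost of approximation when $\sigma<1$ is fixed.

**Corollary 7 (Short-range models)** *Let $d\ge2$, and allow constants to depend on $\sigma$. For $0<\sigma\le1$,*

$$\kappa_d(N,\sigma,\varepsilon)\ge c\min\{N,\log(1/\varepsilon)\}^{d-1}.$$

*For $\sigma<1$ this bound is attained up to a constant factor.*

*Proof.* A scheme as in Lemma 5 has mean error at least $\frac12(8M)^{-d}(\sigma/2d)^{12dM}>e^{-CM}$. Take $M=\lfloor\min\{N/4,\,C^{-1}\log(1/\varepsilon)\}\rfloor$, and use $\kappa_d\ge1$ if $M<8$. Conversely, walks longer than $\ell$ contribute at most $\sigma^{\ell}/(1-\sigma)$ to a variance. So Proposition 6 applies with $\ell=O(\log(1/\varepsilon))$. □

## 5. Gathering Most Long Walks

When $\sigma=1$ and $d\ge3$, the self-return walks longer than $t$ at a node of $\mathbb Z^d$ have mass of order $t^{1-d/2}$. On a large grid, a scheme must therefore reach lengths that are polynomial in $1/\varepsilon$. However, it need not gather every such walk. In particular, it may discard the straight triangles of Section 4, whose mass is exponentially small. We now determine how much this freedom is worth.

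Both constructions below use the following order. Given an integer $K\ge0$, the *level* of a node is the largest $j\le K$ such that the node lies in $\mathcal L_j$. We order the nodes by increasing level, breaking ties arbitrarily.

### 5.1 Three Dimensions

**Proposition 8 (Polylogarithmic cost)** *For all $N$ and all $\sigma\le1$,*

$$\kappa_3(N,\sigma,\varepsilon)\le C\log^7(1/\varepsilon).$$

*If each scalar geometric series is evaluated as $1/(1-x)$, the limiting outputs can be computed with $O(n\log^7(1/\varepsilon))$ arithmetic operations in total.*

The proof, given in Appendix A, truncates (2) and (3). By Lemma 1, a walk rarely travels much farther than $2^{3j/2}$ between visits to $\mathcal L_{j+1}$. A ball of that radius contains about $2^{3j/2}$ points of $\mathcal L_j$. Eliminating a node of level $j$ therefore costs about $2^{3j}$, which is exactly offset by the density $2^{-3j}$ of such nodes.

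### 5.2 Four and More Dimensions

In higher dimensions this balance fails. The peak scheme gives the following bound, proved in Appendix A.

**Proposition 9 (Upper bound)** *For $d\ge4$, all $N$ and all $\sigma\le1$, we have $\kappa_d(N,\sigma,\varepsilon)\le C/\varepsilon$.*

We now show that no scheme does substantially better. Let $\mathcal W_t$ be the set of self-return walks of length $3t$ in $\mathbb Z^d$, with arbitrary starting point. We view them as triangles by cutting at times $t$ and $2t$. Put

$$H_t\triangleq\sum_{g=0}^{3t}(1+g)^{1-d/2}.$$

For $t\ge2$, this is $O(\log t)$ when $d=4$ and $O(1)$ when $d\ge5$.

The central estimate must hold for footprints of every cardinality. A large set meets all three sides more easily, but it is harder for the walk to visit all of it. A sixth moment balances these two effects.

**Lemma 10 (Mass pinned by one set)** *Let $d\ge4$ and $t\ge2$. For every finite $Z\subset\mathbb Z^d$, the triangles of $\mathcal W_t$ pinned by $Z$ have mass at most $Ct^{1-d}H_t$. The constant does not depend on $Z$.*

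*Proof.* Let $m\ge1$ be the cardinality of $Z$, and let $\Gamma_g$ be the matrix $(p_g(x,y))_{x,y\in Z}$. It is a principal submatrix of a contraction on $\ell^2(\mathbb Z^d)$, so its operator norm is at most one. By (R1), $\|\Gamma_g\|\le\|\Gamma_g\|_F\le Cm(1+g)^{-d/2}$. Since $d\ge4$, splitting the first sum below at $g=\sqrt m$ gives

$$\sum_{g\ge0}\|\Gamma_g\|\le C\sqrt m,\qquad\sum_{g=0}^{3t}(1+g)\|\Gamma_g\|\le CmH_t. \tag{4}$$

Call a sequence of times $0\le\tau_1\le\dots\le\tau_9\le3t$ *spread* if there are indices $l_1<l_2<l_3$ with $\tau_{l_k}\in[(k-1)t,kt]$ for $k=1,2,3$. Put $\tau_{10}=\tau_1+3t$. We call the nine intervals $[\tau_l,\tau_{l+1}]$ *gaps*, and write $g_l$ for their lengths.

Suppose that $Z$ pins $w$. Fix a time at which $w$ is in $Z$ on each side. Append any six times at which $w$ is in $Z$, allowing repetition, and sort the nine times. There are at least $m^6$ choices, because $w$ visits every point of $Z$. Each sorted sequence is spread and arises at most $6!$ times.

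For a fixed sequence, the walks of $\mathcal W_t$ that are in $Z$ at all nine times have mass $\operatorname{tr}(\Gamma_{g_1}\cdots\Gamma_{g_9})$. Here the sum over the starting point merges the first and last pieces of the walk into the ninth gap. Hence the pinned mass is at most

$$\frac{6!}{m^6}\sum_{\tau\text{ spread}}\operatorname{tr}(\Gamma_{g_1}\cdots\Gamma_{g_9}). \tag{5}$$

In a spread sequence every gap has length at most $2t$, and the lengths sum to $3t$. So we can designate two *long* gaps, each of length at least $t/8$. The times $t$, $2t$ and $3t$ lie in gaps with three distinct indices: one in $[l_1,l_2)$, one in $[l_2,l_3)$, and the index 9. One of these three times therefore lies in a gap $h$ that is not a designated long gap.

There are $O(1)$ choices for the two long indices, the index $h$ and this time. Fix them. Given the other seven lengths, there are at most $3t+1$ choices for the two long ones. Given all the lengths, there are at most $1+g_h$ choices for $\tau_h$, and $\tau_h$ determines the sequence.

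We bound the trace by the Frobenius norms of the two long factors times the operator norms of the other seven. By (4), the sum in (5) is at most

$$Ct\cdot\big(mt^{-d/2}\big)^2\cdot mH_t\cdot\big(\sqrt m\big)^6=Cm^6t^{1-d}H_t .$$

The powers of $m$ cancel. □

**Lemma 11 (Omitted mass)** *Let $d\ge4$. There are constants $t_0,c_1,c_2,c_3>0$ with the following property. If $t$ is even and $t_0\le t\le c_1N^2$, then every scheme of size at most $c_2nt^{d/2-1}/H_t$ omits self-return walks of length $3t$ in the grid with total mass at least $c_3nt^{-d/2}$.*

*Proof.* We may assume $N\ge4$. At least $4^{-d}n$ nodes have all their coordinates in $[N/4,3N/4]$. Fix such a node $i$. By (R1), the walks of $\mathcal W_t$ starting at $i$ have mass at least $ct^{-d/2}$. We discard two kinds of them.

A triangle that is not hollow is pinned by a singleton $\{z\}$. By translation invariance, summing over $z$ with the starting point fixed is the same as summing over the starting point with $z$ fixed. By Lemma 10, these triangles have mass at most $Ct^{1-d}H_t=o(t^{-d/2})$.

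If a walk leaves the grid, then it or its reversal moves a distance at least $N/4$ within $3t/2$ steps. Kolmogorov's inequality bounds the probability of this by $Ct/N^2$. Applying (R1) to the remaining steps, such walks have mass at most $C(t/N^2)t^{-d/2}$.

For large $t_0$ and small $c_1$, the hollow triangles of $\mathcal W_t$ inside the grid therefore have mass at least $2c_3nt^{-d/2}$, for some $c_3>0$. By Proposition 4 and Lemma 10, those not omitted by a scheme of size $s$ have mass at most $Cst^{1-d}H_t$. This is at most $c_3nt^{-d/2}$ when $c_2$ is small. □

**Proposition 12 (Lower bound)** *Let $d\ge4$. There is $\varepsilon_0>0$, depending only on $d$, such that whenever*

$$\varepsilon\le\varepsilon_0,\qquad N\ge\varepsilon^{-1/(d-2)},\qquad 0\le1-\sigma\le\varepsilon^{2/(d-2)},$$

*we have*

$$\kappa_d(N,\sigma,\varepsilon)\ge\begin{cases}\dfrac{c}{\varepsilon\log(1/\varepsilon)},&d=4,\\[2ex]\dfrac{c}{\varepsilon},&d\ge5.\end{cases}$$

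*Proof.* Let $T=\lfloor\eta\varepsilon^{-2/(d-2)}\rfloor$, where the constant $0<\eta\le\min\{c_1/2,1/12\}$ is chosen below. We then take $\varepsilon_0$ small enough that $T\ge t_0$. The hypotheses give $2T\le c_1N^2$ and $\sigma^{6T}\ge1-6\eta\ge1/2$.

Suppose that a scheme has size at most $c_2nT^{d/2-1}/H_{2T}$. Lemma 11 applies to every even $t\in[T,2T]$, and there are at least $T/2$ of these. The mean error is therefore at least

$$\frac12\cdot\frac T2\cdot c_3(2T)^{-d/2}\ \ge\ 2^{-2-d/2}c_3\,\eta^{1-d/2}\,\varepsilon .$$

This exceeds $\varepsilon$ when $\eta$ is small. Hence $\kappa_d\ge c_2T^{d/2-1}/H_{2T}\ge c/(\varepsilon H_{2T})$. □

Combining Corollary 7 with Propositions 8, 9 and 12 gives the threshold.

**Corollary 13 (Dimension threshold)** *Let $\kappa_d(\varepsilon)=\sup_N\kappa_d(N,1,\varepsilon)$. For all sufficiently small $\varepsilon$,*

$$c\log^2\frac1\varepsilon\le\kappa_3(\varepsilon)\le C\log^7\frac1\varepsilon,\qquad\frac{c}{\varepsilon\log(1/\varepsilon)}\le\kappa_4(\varepsilon)\le\frac C\varepsilon,$$

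*and $\kappa_d(\varepsilon)=\Theta(1/\varepsilon)$ for every $d\ge5$.*

## 6. Conclusion

We have determined how far LBP variances can be improved by gathering more walks, on grids with partial correlations bounded by $1/(2d)$. In three dimensions, high accuracy has polylogarithmic cost. From four dimensions on, the worst-case error on large grids is inversely proportional to the size of the scheme per node, up to a logarithm when $d=4$. Larger messages, feedback nodes and better schedules cannot change this rate while the algorithm remains a walk-sum scheme.

Several questions remain. We have not closed the logarithmic gap for $d=4$ or found the best power of the logarithm for $d=3$. The upper bounds in Propositions 6 and 9 count operations per sweep, so they do not determine the optimal total work.

Finally, our lower bounds do not apply to algorithms that subtract, or that compensate for missing walks by overweighting others. Subtraction can help: fast matrix multiplication brings planar elimination below $n^{3/2}$ operations (Lipton et al., 1979). It would be interesting to know whether unrestricted algorithms attain polylogarithmic cost per node on all of $\mathcal M_1$ in four dimensions.

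## Appendix A. Detailed Proofs

**Proof of Lemma 5** We first construct a family of triangles in $\{1,\dots,4M\}^d$. Choose integers $1\le a_1,a_2\le M$ and $3M<a_3\le4M$. Put $\lambda=a_3-a_1-a_2$, so that $M<\lambda<4M$. Take three corners whose first two coordinates are

$$(a_1,a_2),\qquad(a_1+\lambda,a_2),\qquad(a_1,a_2+\lambda).$$

Their other coordinates are arbitrary in $\{1,\dots,4M\}$. There are $M^3(4M)^{3(d-2)}$ choices in all.

Join consecutive corners by a shortest lattice path that stays within distance 1 of the segment between them. Such a path is obtained by rounding the points of the segment and changing one coordinate at a time. The resulting triangle lies in the cube and has length at most $12dM$.

Let $u,v,z$ be nodes on the sides that follow $x_1=a_1$, $x_2=a_2$ and $x_1+x_2=a_3$, respectively. Then

$$(z_1-u_1)+(z_2-v_2)\ge\lambda-4\ge M/2. \tag{6}$$

In particular, every triangle in the family is hollow.

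Now fix a set $Z$ that pins some member of the family. We count the members that it pins. Every node of a member satisfies $x_1\ge a_1-1$, $x_2\ge a_2-1$ and $x_1+x_2\le a_3+2$. A pinning set meets all three sides, so the numbers $\min_Zx_1$, $\min_Zx_2$ and $\max_Z(x_1+x_2)$ are within 2 of $a_1$, $a_2$ and $a_3$. This leaves $O(1)$ choices for $(a_1,a_2,a_3)$. Fix one.

By (6), $Z$ contains two nodes $x,x'$ that differ by at least $M/4$ in one of the first two coordinates. By symmetry, suppose it is the first. For $k\ge3$, write the $k$th coordinates of the corners as $h$, $h+f$ and $h+f'$. Since $|f|,|f'|<4\lambda$, every node $y$ of the triangle satisfies

$$\Big|y_k-h-f\,\frac{y_1-a_1}{\lambda}-f'\,\frac{y_2-a_2}{\lambda}\Big|\le9 .$$

Apply this to $x$ and $x'$ and subtract. Because $|x_1-x_1'|/\lambda\ge1/16$, each value of $f'$ leaves $O(1)$ values of $f$, and then $O(1)$ values of $h$. There are thus $O(M)$ choices for each $k\ge3$. So $Z$ pins $O(M^{d-2})$ members, which is a fraction at most $CM^{1-2d}$ of the family.

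The grid contains at least $n(8M)^{-d}$ disjoint cubes of side $4M$. A non-empty footprint is contained in at most one of them. If the size is at most $cnM^{d-1}$, then at least half of the cubes contain at most $2c8^dM^{2d-1}$ non-empty footprints each. For small $c$, each such cube contains a hollow triangle that no footprint pins. By Proposition 4, that triangle is omitted. □

**Proof of Proposition 8** It suffices to treat $\sigma=1$ and to achieve error $O(\varepsilon)$. Put $T=\lceil\varepsilon^{-2}\rceil$, and let $K$ be least with $8^K\ge T$. Let $a=C_0\log(1/\varepsilon)\ge1$ for a large constant $C_0$, and put $b_j=a2^{3j/2}$.

Call a pair of nodes $u,v$ *retained* if $|u-v|\le2b_j$, where $j$ is the level of the lower one. Use the rules (2) and (3), deleting $A_{uv}$ and $Q_{uv}$, and every term that contains them, for all pairs that are not retained. This only removes derivations, so the result is a walk-sum scheme.

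*Size.* Each surviving term of the sums in (2) and (3) involves three nodes $u,v,z$, not necessarily distinct. The lowest of them forms a retained pair with each of the other two. If it has level $j$, the other two lie in $\mathcal L_j$ within distance $2b_j$ of it. The size is therefore at most

$$C\sum_{j=0}^Kn8^{-j}\big(b_j/2^j\big)^6=Cn(K+1)a^6=O\big(n\log^7(1/\varepsilon)\big).$$

The only cyclic dependence is that of $D_z$ on itself. We can thus evaluate (2) in one pass up the order, using $D_z=1/(1-A_{zz})$, and then evaluate (3) in one pass down. This gives the bound on total work.

*Walks that are gathered.* Call a walk $w$ *tame* if the following holds for every $j\le K$ and all times $s<s'$: if $w_{s+1},\dots,w_{s'-1}$ all have level at most $j$, then $|w_s-w_{s'}|\le b_j$. We claim that the derivation in Example 2 of a tame self-return walk at $i$ uses only retained pairs. Below, $j$ denotes the level of the lower of $u$ and $v$.

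An occurrence of $A_{uv}$ represents a subwalk whose interior nodes are lower than both ends. Tameness gives $|u-v|\le b_j$.

An occurrence of $Q_{uv}$ represents a subwalk $w_s,\dots,w_{s'}$, possibly reversed. Every node visited before time $s$ or after time $s'$ is no higher than either end of this subwalk. This is vacuous at the start. It is preserved by (3), which removes only nodes no higher than the lower end and replaces that end by a higher node. Applying tameness to the initial and final portions of $w$ shows that $u$ and $v$ are both within $b_j$ of $i$. This proves the claim.

*Error.* By (R1), the self-return walks at $i$ that are longer than $T$ have mass $O(T^{-1/2})=O(\varepsilon)$.

Now consider a random walk of a given length $t\le T$. For fixed $s$ and $j<K$, Lemma 1 bounds the probability that tameness fails by $Ce^{-ca}$. For $j=K$, Azuma's inequality bounds it by $6\exp(-b_K^2/(2T))\le6e^{-a^2/2}$. Summing over $t$, $s$ and $j$, the walks from $i$ of length at most $T$ that are not tame have mass at most $CT^2(K+1)e^{-ca}$. This is at most $\varepsilon$ when $C_0$ is large. □

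**Proof of Proposition 9** Again it suffices to treat $\sigma=1$ and to achieve error $O(\varepsilon)$. Put $\theta_j=2^{jd(d-2)/2}$. Let $K$ be least with $\theta_K\ge1/\varepsilon$, so that $\theta_K\le C/\varepsilon$. For a large constant $C_0$, put

$$a_j=C_0(K-j+1),\qquad b_j=a_j2^{jd/2}.$$

Apply Lemma 2 with $B_z=\{v\preceq z:|v-z|\le2b_j\}$ for each $z$ of level $j$. Since the $\theta_j$ grow geometrically, the size is at most

$$C\sum_{j=0}^Kn2^{-jd}b_j^d=Cn\sum_{j=0}^Ka_j^d\theta_j=O(n\theta_K)=O(n/\varepsilon).$$

Consider a self-return walk at $i$ that is not gathered, and let $j$ be the level of its peak. The walk contains two nodes more than $2b_j$ apart, so it reaches distance at least $b_j$ from $i$. Cut it at the first time it does so.

If $j<K$, the walk avoids $\mathcal L_{j+1}$. By Lemma 1, the possible first pieces then have mass at most $Ce^{-ca_j}$. If $j=K$, they have mass at most one. For each first piece, (R2) bounds the mass of the continuations to $i$ by $Cb_j^{2-d}\le C/\theta_j$. Hence

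$$\mathrm{err}_i\le\frac C{\theta_K}+C\sum_{j<K}\frac{e^{-cC_0(K-j+1)}}{\theta_j}=O(1/\theta_K)=O(\varepsilon),$$

provided that $e^{cC_0}\ge2\theta_1$. □
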